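# Outlier-Robust Training by Reweighting Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Many robust training methods interact with a model in only two ways: they train it on weighted samples, and they read the resulting per-sample losses. When the weights are a decreasing function of the losses, a fraction $\lambda$ of arbitrary outliers can cause an error of order $\lambda\sqrt d$ in $d$ dimensions. We show that this is a defect of the weighting rule, and that the interface itself suffices. First, we give an alternation algorithm that applies a robust loss kernel to the *change* in each loss under a random perturbation of the weights. With a gradient step as its trainer, it attains the minimax, dimension-free excess loss on smooth Polyak–Łojasiewicz objectives with bounded gradient covariance. This holds for every $\lambda<1/2$, for arbitrary continuously differentiable outlier losses, and without knowledge of the noise level. A dimension-free bound also holds for a black-box solver, under a curvature condition. Second, we determine how many rounds of retraining robustness requires. For location problems and fixed $\lambda$, an error of $A$ times the noise level takes $\Theta(\log d/\log A)$ rounds. The lower bound allows $\sqrt d$ trained models, while the algorithm uses $O(\log^2 d)$. Third, randomization is necessary: a deterministic scheme that trains $Q$ times is defeated by $Q$ outliers.

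## 1 Introduction

A training routine is much easier to call than to redesign. This explains the popularity of robust methods that treat it as a subroutine. Given per-sample losses $f_1,\dots,f_n$ and a concave robust loss kernel $\sigma_c$, these methods approach the problem

$$\min_{w\in\mathbb R^d}\ \sum_{i=1}^n\sigma_c(f_i(w))$$

through the alternation

$$u_i\leftarrow\sigma_c'(f_i(w)),\qquad w\leftarrow\arg\min_w\sum_{i=1}^n u_if_i(w).\tag{1}$$

Iteratively reweighted least squares, iterative trimming and graduated non-convexity all have this form. Talak et al. (2025) extend the duality of Black and Rangarajan (1996), which underlies (1), to general machine learning losses. Their Adaptive Alternation Algorithm (AAA) chooses $c$ so that the weights have a prescribed average, and allows gradient steps in place of the minimization. They ask when it reaches the outlier-free optimum under arbitrary outliers, and leave open how the answer depends on the outlier fraction.

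We study the question for all methods that use this interface:

> *How robust can training be if one may only choose sample weights, retrain, and read the per-sample losses? How often must one retrain?*

The known dimension-free methods use more, since they run spectral computations on the per-sample gradients (Section 2). We show that reweighting attains the same accuracy, and we find the number of rounds it needs.

### 1.1 Contribution

1. We introduce the *Probing Alternation Algorithm* (PAA). It keeps the kernel and the average-weight rule of AAA, but feeds the kernel differences of losses between two trained models.

2. We prove that PAA converges from any initialization to a dimension-free neighborhood of the outlier-free optimum (Theorem 10). With gradient steps and bounded gradient covariance, the neighborhood is minimax optimal and any $\lambda<1/2$ is allowed. With a black-box solver, PAA sees neither gradients nor model parameters.

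3. We prove matching upper and lower bounds on the number of rounds for location problems (Corollary 14). The upper bound comes from a spectral filter that never restarts its power iteration (Theorem 8). In particular, robust mean estimation needs only $O(\log d)$ sequential matrix products, the same order as one run of the power method.

4. We show that deterministic reweighting needs at least as many training calls as there are outliers (Proposition 15).

### 1.2 Organization

Section 2 contrasts two ways of weighting samples, and Section 3 states the problem. Section 4 introduces the loss response, and Section 5 builds the algorithm on it. Section 6 gives the guarantees and lower bounds. Section 7 covers earlier work, and Section 8 concludes. Proofs are in the appendices.

## 2 Background: Two Ways of Weighting Samples

### 2.1 Weights from Loss Values

The following standard type of example (cf. Lai et al., 2016) limits every method of the form (1).

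**Example 1 (Outliers with Small Loss).** Let $f_i(w)=\frac12\|w-x_i\|^2$ on $\mathbb R^{d+1}$. The inliers take the values $\pm\sqrt d\,e_j$, $j\le d$, equally often. They have mean zero and covariance at most $\mathbf I$. Put $\lambda n$ outliers at $\frac12\sqrt d\,e_{d+1}$.

If $\|w\|\le\sqrt d/4$, no inlier has a smaller loss than the outliers. Since $\sigma_c'$ is nonincreasing, the outliers receive at least a $\lambda$ share of the weight. The next iterate then has norm at least $\lambda\sqrt d/2$. So no kernel and no schedule for $c$ make (1) converge to a point closer than $\lambda\sqrt d/2$ to the inlier mean.

### 2.2 Weights from Gradients

Spectral filters (Diakonikolas et al., 2016, 2017) rest on a different principle. A small group of vectors can shift an average only by inflating the variance in some direction. A filter finds such a direction and downweights the vectors that are extreme along it. Applied to the per-sample gradients, this gives dimension-free training guarantees (Diakonikolas et al., 2019; see also Prasad et al., 2020).

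## 3 Problem Statement

We are given continuously differentiable losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and a number $\lambda\in(0,\frac12)$. An unknown set $I$ of at least $(1-\lambda)n$ indices are inliers. The goal is to minimize

$$F(w)=\frac1{|I|}\sum_{i\in I}f_i(w),$$

whose minimum value is $F^*$. We write

$$\gamma=1-2\lambda,\qquad q=\lambda(1+\gamma),\qquad r=\min\{n,d\}.$$

The letter $C$ denotes absolute constants, and $C_\gamma$ denotes constants of the form $(2/\gamma)^C$. For vectors $g_i$, we write $\bar g_I$ and $\operatorname{Cov}_I(g_i)$ for their mean and covariance over $I$. Their weighted mean is $\bar g_u=\sum_iu_ig_i/\sum_iu_i$.

**Definition 2 (Reweighting Scheme).** A *trainer* takes weights $p\in\mathbb R^n_{\ge0}$ and produces a model. We consider two trainers:

$$\operatorname{Solve}(p)=\arg\min_w\sum_ip_if_i(w),\qquad \operatorname{Step}(w,p)=w-\sum_ip_i\nabla f_i(w).$$

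In $\operatorname{Step}$, $w$ is the initial model or a previously trained one. A *call* runs the trainer and returns the loss vector $f(w')=(f_i(w'))_{i\le n}$ of the new model $w'$. A *round* is a batch of calls made in parallel. A *reweighting scheme* makes rounds of calls, then trains once more and outputs that model.

**Assumption 3 (Inliers).** $F$ is $L$-smooth and $\mu$-Polyak–Łojasiewicz, that is, $\|\nabla F\|^2\ge2\mu(F-F^*)$. For some $\nu>0$ and $\omega\ge0$, and all $w$,

$$\operatorname{Cov}_I(\nabla f_i(w))\preceq\big(\nu^2+\omega^2\|\nabla F(w)\|^2\big)\mathbf I.$$

This requires no convexity and says nothing about the outliers. The solver needs one more condition, because a very stiff outlier loss can hold the minimizer in place.

**Assumption 4 (Curvature, Solver Only).** The $f_i$ are twice continuously differentiable. Let $\mathcal P$ be the set of probability vectors with entries at most $1/((1-q)n)$. For all $p\in\mathcal P$ and all $w$,

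$$\mu\mathbf I\preceq\sum_ip_i\nabla^2f_i(w)\preceq L\mathbf I.$$

The simplest instance is the *location problem*

$$f_i(w)=\tfrac12\|w\|^2-\langle x_i,w\rangle+a_i,\qquad \operatorname{Cov}_I(x_i)\preceq\nu^2\mathbf I,$$

with arbitrary constants $a_i$. Here $L=\mu=1$, $\omega=0$, and the outlier-free optimum is $\bar x_I$.

## 4 The Loss Response

Fix a base model $w$ and a probe size $\delta>0$. A *probe* is a vector $b\in\mathbb R^n$ whose entries sum to zero. Put $\hat b=b/\|b\|_1$ and define two models.

- For the solver, with $w=\operatorname{Solve}(p)$, let $w^\circ=w$ and $w'=\operatorname{Solve}(p-\delta\hat b)$.
- For gradient steps, let $w^\circ=\operatorname{Step}(w,\delta\mathbf 1)$ and $w'=\operatorname{Step}(w,\delta(\mathbf 1-\hat b))$.

The *loss response* is

$$R(b)=\frac{\|b\|_1}{\delta}\big(f(w')-f(w^\circ)\big),\qquad R(0)=0.$$

Once $f(w^\circ)$ is known, each response costs one call.

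**Lemma 5 (Linearity of the Response).** *For gradient steps let $g_i=\nabla f_i(w)$. For the solver, under Assumption 4, let $g_i=H^{-1/2}\nabla f_i(w)$ with $H=\sum_ip_i\nabla^2f_i(w)$. Let $G$ have rows $g_i^\top$. Then, as $\delta\to0$,*

$$\|R(b)-GG^\top b\|_\infty=o(1)\,\|b\|_1.$$

*The bound is uniform over probes. It is also uniform over $w$ in a compact set or, for the solver, over $p$ in a compact subset of the relative interior of $\mathcal P$. For a location problem, $R(b)-GG^\top b$ is a multiple of $\mathbf 1$ for every $\delta$ that keeps the weights nonnegative.*

**Remark 6 (Influence).** For the solver, $GG^\top$ is the classical influence matrix of case-weight perturbations (Cook, 1986; Peña and Yohai, 1995). Lemma 5 says that retraining multiplies a vector by this matrix. The difficulty is to remove the effect of all outliers with very few sequential multiplications.

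## 5 Probing Alternation Algorithm

PAA alternates between a reweighting phase and a model update.

### 5.1 Reweighting Phase

We use the Welsch kernel, for which $\sigma_c'(y)=e^{-y/c}$. For nonzero $u\in[0,1]^n$ define

$$M(u)=\frac1n\Big(\operatorname{diag}(u)-\frac{uu^\top}{\sum_iu_i}\Big),\qquad\text{so that}\qquad s^\top M(u)s=\min_{a\in\mathbb R}\frac1n\sum_iu_i(s_i-a)^2.\tag{2}$$

---

**Algorithm 1: Reweighting phase**

**Input:** outlier fraction $\lambda$, number of rounds $T$, failure probability $\beta\in(0,1)$.

**Set:** $h=10T/\beta$, $\varepsilon=h^{-2}$ and $u_0=\mathbf 1$. Draw independent probes $b^1,\dots,b^{2T}\sim N(0,\frac\varepsilon rM(u_0))$.

**For** $t=1,\dots,T$:

1. *Retraining.* In one round, compute $s^k=R(b^k)$ for all $k\ge2t-1$.

2. *Weight and parameter update.* Let $m_t$ be a median of the entries of $s^{2t-1}$. Set
$$u_{t,i}=u_{t-1,i}\;\sigma'_{c_t}\big((s^{2t-1}_i-m_t)^2\big),\tag{3}$$
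where $c_t$ is chosen so that the average weight drops by $q/T$. If no such $c_t$ exists, take the limit $c_t\downarrow0$.

3. *Probe update.* Let $\rho_t=\big((s^{2t})^\top M(u_t)s^{2t}\big)^{1/2}$, or $\rho_t=1$ if this is zero. For each $k>2t$, draw a fresh $\xi^k\sim N(0,\frac\varepsilon rM(u_t))$ and set
$$b^k\leftarrow M(u_t)s^k/\rho_t+\xi^k.$$

**Output:** $u=u_T$.

---

A phase uses $T$ rounds and $T(T+1)+1$ calls. The average weight never falls below $1-q$.

### 5.2 Model Update

Run a phase at the current model $w_j$, and normalize its output to $\tilde u=u/\sum_iu_i$.

- With gradient steps, set $w_{j+1}=\operatorname{Step}(w_j,\tilde u/L)$.
- With the solver, set $p_{j+1}=(1-\eta)p_j+\eta\tilde u$ and $w_{j+1}=\operatorname{Solve}(p_{j+1})$. Here $\eta=\mu/(2L)$, $p_0$ is uniform, and $w_0=\operatorname{Solve}(p_0)$.

**Remark 7 (Relation to AAA).** The choice of $c_t$ in (3) is the parameter update of Talak et al. (2025), with a linearly decreasing target. Because of it, PAA never needs $\nu$ or $\omega$. What changes is the argument of the kernel. A sample is penalized when its loss is unusually sensitive to the weights, even if the loss itself is small.

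## 6 Theoretical Analysis

### 6.1 Accuracy of One Phase

**Theorem 8 (Accuracy of a Phase).** *Let $g_1,\dots,g_n\in\mathbb R^d$ satisfy $\operatorname{Cov}_I(g_i)\preceq\nu^2\mathbf I$ and $\max_i\|g_i\|\le\Gamma\nu$, where $\nu>0$ and $\Gamma\ge3$. Let $T\ge C\gamma^{-2}\log(2/\beta)$. Let $R$ be a deterministic map such that, for every probe $b$ and up to adding a multiple of $\mathbf 1$ to $R(b)$,*

$$\|R(b)-GG^\top b\|_\infty\le(nh\Gamma)^{-10T}\nu^2\|b\|_1.\tag{4}$$

*Then, with probability at least $1-\beta$, the output of Algorithm 1 satisfies*

$$\|\bar g_u-\bar g_I\|\ \le\ C_\gamma\,\nu\sqrt\lambda\;\, r^{C/(\gamma^2T)}\;\Gamma^{\exp(-\gamma^2T/C)}.\tag{5}$$

Thus $T=C\gamma^{-2}(\log(2r/\beta)+\log\log\Gamma)$ rounds give error $C_\gamma\nu\sqrt\lambda$.

The proof compares two growth rates. Each probe is multiplied in turn by the weighted covariances $A_t=G^\top M(u_t)G$. These matrices do not commute, but they decrease, and so their product grows at least like a power of $\|A_T\|$. On the other hand, a constant fraction of the weight updates slow the growth of the probes by a power of $\|A_t\|$. The two statements are compatible only if $\|A_T\|$ is small. Each probe affects the weights or the normalization once and is then discarded, which keeps the remaining probes conditionally Gaussian.

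**Corollary 9 (Location Problems).** *For a location problem, run one phase with the solver, uniform $p$, $\delta=1/n$ and $T\ge C\gamma^{-2}\log(2/\beta)$. Output $\hat w=\operatorname{Solve}(\tilde u)$. With probability at least $1-\beta$, the error $\|\hat w-\bar x_I\|$ is at most the right side of (5), with $\Gamma=3+2\max_i\|x_i\|/\nu$.*

Indeed, $g_i=w-x_i$, the response is exact by Lemma 5, and $\hat w=\bar x_u$.

### 6.2 Convergence

For PAA with $J$ model updates, set

$$(\eta,\chi)=(1,\ C_\gamma\lambda)\ \text{ for gradient steps},\qquad(\eta,\chi)=\Big(\frac{\mu}{2L},\ C_\gamma\lambda\frac{L^2}{\mu^2}\Big)\ \text{ for the solver}.$$

As long as the phases succeed, the iterates stay in a compact set $\mathcal W$ that does not depend on $T$ or $\delta$ (Appendix D). Let $\Gamma=3+\max_{i,\,w\in\mathcal W}\|\nabla f_i(w)\|/\nu$.

**Theorem 10 (Convergence of PAA).** *Suppose Assumption 3 holds, together with Assumption 4 if the solver is used. Suppose $\chi\omega^2\le\frac12$. Run each phase with failure probability $\beta/J$ and*

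$$T\ge C\gamma^{-2}\big(\log(2rJ/\beta)+\log\log\Gamma\big).$$

*Then, for every sufficiently small probe size $\delta$, with probability at least $1-\beta$,*

$$F(w_J)-F^*\ \le\ \Big(1-\frac{\eta\mu}{2L}\Big)^J\big(F(w_0)-F^*\big)+\frac{\chi\nu^2}{\mu}.$$

**Remark 11 (The Fraction of Outliers).** When $\omega=0$, the theorem covers every $\lambda<1/2$, which is the largest possible range.

With gradient steps, the floor $C_\gamma\lambda\nu^2/\mu$ is optimal up to $C_\gamma$, even among methods with full access to the losses. To see this, take $f_i(w)=\mu w^2/2-x_iw$. Put $\lambda n$ of the $x_i$ at each of $\pm\nu/\sqrt{2\lambda}$, and the rest at $0$. Either nonzero group could be the outliers. Every output has excess loss at least $\lambda\nu^2/(4\mu)$ in one of the two cases.

If Assumption 3 holds for every $\nu>0$ and $\chi\omega^2\le\frac12$, then PAA approaches the outlier-free optimum to any accuracy.

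**Remark 12 (Conditioning).** With the solver, PAA sees only loss vectors, so it is unchanged by linear reparametrization. Assumptions 3 and 4 may therefore be checked in the most favorable coordinates. The ratio $L/\mu$ then measures how much the Hessian varies with $p$ and $w$, and not how ill-conditioned it is.

### 6.3 Lower Bounds

**Theorem 13 (Rounds Are Necessary).** *Let $A\ge1$, let $T,Q\ge1$, and let*

$$n=d\ge Q\,(CA/\lambda)^{4T+4}.$$

*Consider any randomized reweighting scheme with $T$ rounds and $Q$ calls. There is a location problem with $\nu=5$, $a_i=0$ and $\max_i\|x_i\|\le d$ on which $\|\hat w-\bar x_I\|\ge A$ with probability at least $0.9$. This remains true if the scheme sees the trained models and may read each loss vector at a point of its choice.*

Corollary 9 and Theorem 13 together give the round complexity.

**Corollary 14 (Round Complexity).** *Fix $\lambda\in(0,\frac12)$. There are $A_0,\alpha>0$ such that the following holds for large $n=d$ and all $A_0\le A\le d^{\alpha}$. Consider location problems with $\max_i\|x_i\|\le d\nu$, and schemes with at most $\sqrt d$ calls. The least number of rounds that guarantees error at most $A\nu$ with probability $0.9$ is*

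$$\Theta\!\left(\frac{\log d}{\log A}\right),$$

*with constants depending only on $\lambda$.*

The random probes cannot be replaced by fixed ones.

**Proposition 15 (Randomization Is Necessary).** *Consider a deterministic reweighting scheme that starts at $w=0$ and trains $Q\le\lambda n$ times in total. For every $A>0$, there is a one-dimensional location problem with identical inliers, at most $Q$ outliers and $\max_i|x_i|\le nA$, on which its error is $A$.*

## 7 Related Work

### 7.1 Reweighting by Loss Values

Convergence of (1) and its variants has been studied for iterative trimming (Shen and Sanghavi, 2019), graduated non-convexity (Peng et al., 2023), general kernels (Talak et al., 2025) and quantile-filtered SGD (Haddock et al., 2026). Yang et al. (2020) use (1) to make black-box solvers robust. Comparing two models is an established heuristic for noisy labels (Malach and Shalev-Shwartz, 2017; Han et al., 2018). For Boolean classification, Blanc (2026) and Klivans et al. (2026) reduce robust learning to empirical risk minimization. *We know of no earlier scheme that uses only weighted training and per-sample losses and has dimension-free error for general unbounded losses.*

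### 7.2 Spectral Filtering

The rate $\nu\sqrt\lambda$ is known when the vectors $g_i$ are available (Diakonikolas et al., 2017), including for all $\lambda<1/2$ (Zhu et al., 2020; Hopkins et al., 2020). Its use inside gradient methods is due to Prasad et al. (2020) and Diakonikolas et al. (2019). Recent spectral reweighting methods include those of Zhang and Singer (2026) and Oliveira et al. (2026). Lemma 16, and the comparison of inlier and outlier weight in Lemma 18, are standard in this literature.

The fast filters of Dong et al. (2019) and Diakonikolas et al. (2022) take at least logarithmically many filtering steps. Each step applies a new matrix polynomial of at least logarithmic degree. Sketching a matrix potential with a single random vector appears in Carmon et al. (2019). The fresh noise in our probe update plays the role of the fixed-share update of Herbster and Warmuth (1998). *Our filter uses one sequential product per filtering step, which is what allows it to match the lower bound.*

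### 7.3 Query Lower Bounds

Simchowitz et al. (2018) prove logarithmic lower bounds for finding a top eigenvector from matrix–vector products. *Theorem 13 adapts their truncated likelihood-ratio method to a planted set of outliers and to parallel rounds.*

## 8 Conclusion

Choosing weights and reading losses is enough for minimax-optimal robust training. The kernel must act on how the losses respond to random perturbations of the weights, and logarithmically many rounds are needed even for location problems.

Several questions remain. Our bounds match for rounds, but the total number of calls needed for constant error is determined only between $\log d$ and $\log^2d$. The solver bound loses a factor $(L/\mu)^2$, which we have not shown to be necessary. Finally, the analysis uses full batches, and (4) asks for responses with $O(T\log(nh\Gamma))$ bits of accuracy. We have not studied minibatch noise or evaluated the method experimentally.

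## Appendix A. Proof of Lemma 5

For gradient steps, $w'-w^\circ=\delta G^\top\hat b$, and both models lie within $O(\delta)$ of $w$. The claim follows from the mean value theorem and uniform continuity of $\nabla f_i$ on compact sets.

For the solver, $\operatorname{Solve}(p)$ is the unique solution of $\sum_ip_i\nabla f_i(w)=0$. By the implicit function theorem it is continuously differentiable on the relative interior of $\mathcal P$. Its derivative in the direction $-\hat b$ is $H^{-1}\sum_j\hat b_j\nabla f_j(w)$. The derivative of $f\circ\operatorname{Solve}$ in that direction is therefore $GG^\top\hat b$. Continuity of the derivative gives uniformity on compact sets.

For a location problem, $g_i=w-x_i$. Since $\sum_j\hat b_j=0$, both trainers give $w'-w^\circ=\delta G^\top\hat b$ exactly. Up to terms that do not depend on $i$, the difference $f_i(w')-f_i(w^\circ)$ equals $\langle g_i,w'-w^\circ\rangle$. ∎

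## Appendix B. Preliminary Lemmas

Write

$$A(u)=G^\top M(u)G=\frac1n\sum_iu_i(g_i-\bar g_u)(g_i-\bar g_u)^\top.$$

By (2), $u'\le u$ entrywise implies $A(u')\preceq A(u)$.

**Lemma 16.** *Suppose $\operatorname{Cov}_I(g_i)\preceq\nu^2\mathbf I$, and let $u\in[0,1]^n$ have average at least $1-q$. Then*

$$\|\bar g_u-\bar g_I\|\le\frac{2\sqrt\lambda}\gamma\Big(\sqrt2\,\nu+\|A(u)\|^{1/2}\Big).$$

**Proof.** Let $\alpha=\frac1n\sum_{i\in I}u_i$. Then $\alpha\ge1-q-\lambda=(1-\lambda)\gamma\ge\gamma/2$. Let $g'$ be the $u$-weighted mean over $I$. We have

$$\alpha(g'-\bar g_I)=-\frac1n\sum_{i\in I}(1-u_i)(g_i-\bar g_I),\qquad\alpha(g'-\bar g_u)=-\frac1n\sum_{i\notin I}u_i(g_i-\bar g_u).$$

Take inner products with a unit vector and apply Cauchy–Schwarz. The two norms are at most $\sqrt q\,\nu$ and $\sqrt{\lambda\|A(u)\|}$. Finally, $q\le2\lambda$. ∎

**Lemma 17.** *Let $A_s\succeq A_{s+1}\succeq\dots\succeq A_t\succeq0$ and $P=A_tA_{t-1}\cdots A_{s+1}$. Then*

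$$\operatorname{tr}(PA_sP^\top)\ge\|A_t\|^{2(t-s)+1}.$$

**Proof.** Assume $\Lambda=\|A_t\|>0$. Let $y_t$ be a unit top eigenvector of $A_t$, and define $y_{j-1}=A_jy_j$. We show by downward induction that

$$y_j^\top A_jy_j\ge\Lambda\|y_j\|^2\qquad\text{and}\qquad\|y_j\|\ge\Lambda^{t-j}.$$

Both hold for $j=t$. Suppose they hold for $j$, and put $e_k=y_j^\top A_j^ky_j$. Cauchy–Schwarz gives $e_3/e_2\ge e_2/e_1\ge e_1/e_0\ge\Lambda$. Hence $\|y_{j-1}\|^2=e_2\ge\Lambda^2\|y_j\|^2$. Since $A_{j-1}\succeq A_j$, we also have $y_{j-1}^\top A_{j-1}y_{j-1}\ge e_3\ge\Lambda\|y_{j-1}\|^2$.

Finally, $y_s=P^\top y_t$, so $\operatorname{tr}(PA_sP^\top)\ge y_s^\top A_sy_s$. ∎

**Lemma 18.** *Let $u'$ be obtained from $u\in[0,1]^n$ by the update (3) with response $s$. Suppose $\frac1n\sum_{i\in I}(s_i-a)^2\le D^2$ for some $a\in\mathbb R$ and $D\ge0$. Then at least one of the following holds:*

$$\text{(i)}\ \ \frac1n\sum_{i\notin I}(u_i-u_i')\ge\Big(1-\frac\gamma4\Big)\frac qT,\qquad\qquad\text{(ii)}\ \ \Big(\frac1n\sum_iu_i'(s_i-a)^2\Big)^{1/2}\le\frac{7D}\gamma.$$

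**Proof.** Let $m$ be the median used in (3). At least $n/2-\lambda n=\gamma n/2$ inliers satisfy $|s_i-a|\ge|m-a|$. So $|m-a|\le D\sqrt{2/\gamma}$, and therefore $\frac1n\sum_{i\in I}(s_i-m)^2\le6D^2/\gamma$.

Let $V=\frac1n\sum_iu_i'(s_i-m)^2$. If $V\le24D^2/\gamma^2$, the triangle inequality gives (ii). This includes the case $c\downarrow0$, in which $V=0$.

Otherwise $c>0$, and the average weight drops by exactly $q/T$. Follow the weights $u_ie^{-y(s_i-m)^2}$ as $y$ increases from $0$ to $1/c$. Throughout, the average weight falls at rate at least $V>24D^2/\gamma^2$. The inliers contribute at most $6D^2/\gamma$ to this rate. They therefore bear at most a $\gamma/4$ share of the drop, which gives (i). ∎

## Appendix C. Proof of Theorem 8

Rescale so that $\nu=1$. This multiplies all responses by a common factor, which does not affect Algorithm 1 except through the default value of $\rho_t$. Any positive default works below. Adding a multiple of $\mathbf 1$ to a response has no effect either, so we assume (4) holds as written.

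Put $A_t=A(u_t)$ and $\Lambda_t=\|A_t\|$. Then $A_0\succeq\dots\succeq A_T$ and $\Lambda_0\le\Gamma^2$. By Lemma 16, it suffices to bound $\Lambda_T$.

**Step 1: Ideal probes.** Write every initial probe and every noise vector as $\sqrt{\varepsilon/r}\,M(u_t)^{1/2}\zeta$, with an independent standard normal seed $\zeta$. Let $\mathcal F_k$ be generated by all seeds of probes $1,\dots,k$. Since $R$ is deterministic, $u_t$ is $\mathcal F_{2t-1}$-measurable and $\rho_t$ is $\mathcal F_{2t}$-measurable.

The *ideal* version of probe $k$ uses the same seeds and the actual $u_t$ and $\rho_t$, but uses the exact response $GG^\top b$. Let $v_t^k$ be $G^\top$ times this ideal probe in round $t$. Its response is $Gv_t^k$, and

$$v_{t+1}^k=A_tv_t^k/\rho_t+G^\top\xi^k.$$

For $k\in\{2t-1,2t\}$, the conditional law of $v_t^k$ given $\mathcal F_{k-1}$ is therefore $N(0,W_t)$, where

$$W_1=\frac\varepsilon rA_0,\qquad W_{t+1}=\frac{A_tW_tA_t}{\rho_t^2}+\frac\varepsilon rA_t.\tag{6}$$

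Define $N_t=\operatorname{tr}(W_tA_t)$ and $Y_t=(v_t^{2t})^\top A_tv_t^{2t}$.

**Step 2: The good event.** Given $\mathcal F_{2t-1}$, $Y_t$ is a positive semidefinite quadratic form in a centered Gaussian vector, with mean $N_t$. Any such form satisfies $\Pr(Y<\theta\,\mathbb EY)\le\sqrt{e\theta}$ (see Diakonikolas et al., 2022, Fact 2.6). Combine this with Markov's inequality and a union bound. Except with probability $0.3\beta$, every seed has norm at most $h\sqrt n$, and

$$N_t/h^2\le Y_t\le hN_t\qquad\text{for all }t.\tag{7}$$

For round $t$, put $v=v_t^{2t-1}$ and

$$\tau_i=(g_i-\bar g_I)^\top W_t(g_i-\bar g_I),\qquad\theta=\max\{\Lambda_{t-1},1\}^{-2/3}.$$

Call the round *typical* if

$$\|v\|^2\le\frac{24}\gamma\operatorname{tr}W_t\quad\text{and}\quad\sum_iu_{t-1,i}\,\tau_i\,\mathbb 1\{\langle g_i-\bar g_I,v\rangle^2<\theta\tau_i\}\le\frac{24\sqrt\theta}\gamma\sum_iu_{t-1,i}\,\tau_i.\tag{8}$$

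Given $\mathcal F_{2t-2}$, we have $\langle g_i-\bar g_I,v\rangle\sim N(0,\tau_i)$, so each indicator has mean at most $\sqrt\theta$. By Markov's inequality, a round is atypical with conditional probability at most $\gamma/12$. By the Azuma–Hoeffding inequality and the lower bound on $T$, at most $\gamma T/6$ rounds are atypical, except with probability $\beta/2$.

We work on these events from now on. We may also assume $\Lambda_T>1$, since otherwise Lemma 16 finishes the proof. Then (6) gives

$$\operatorname{tr}W_t\ge\varepsilon/r,\qquad N_t\ge\frac\varepsilon r\operatorname{tr}(A_{t-1}A_t)\ge\varepsilon/r.\tag{9}$$

**Step 3: Response errors.** Let $Z=nh\Gamma$ and $\iota=Z^{-10T}$. We show by induction on $t$ that the actual and ideal responses in round $t$ differ by at most $Z^{-3}$ in each entry, and that

$$N_t/(2h^2)\le\rho_t^2\le2hN_t.\tag{10}$$

Suppose (10) holds in all earlier rounds. By (9), $\rho_j\ge Z^{-2}$ in those rounds. We also have $\|M(u)s\|_1\le2\|s\|_\infty$ and $\|GG^\top b\|_\infty\le\Gamma^2\|b\|_1$. Every initial probe and noise vector has $\ell_1$ norm at most $\sqrt n$.

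Fix a probe. Let $B_j$ be its $\ell_1$ norm in round $j$, and let $E_j$ be its $\ell_1$ distance from its ideal version. Then $B_1\le\sqrt n$, $E_1=0$, and

$$B_{j+1}\le2Z^2(\Gamma^2+1)B_j+\sqrt n,\qquad E_{j+1}\le2Z^2(\Gamma^2E_j+\iota B_j).$$

Since $2Z^2(\Gamma^2+1)\le Z^4$, we obtain $B_t\le Z^{5t}$ and $E_t\le\iota Z^{5t}$. The responses thus differ by at most $\Gamma^2E_t+\iota B_t\le\iota Z^{5t+2}\le Z^{-3}$.

By (7) and (9), $\sqrt{Y_t}\ge Z^{-2}$. Hence $|\rho_t-\sqrt{Y_t}|\le Z^{-3}\le\sqrt{Y_t}/4$, and (7) gives (10). This completes the induction. By (9), the response error is also at most $\sqrt{\operatorname{tr}W_t}$.

**Step 4: Many rounds slow the probes.** Define $\alpha_t=N_t/\operatorname{tr}W_t$, which is at most $\Lambda_t$. By Step 3, Lemma 18 applies in round $t$ with

$$a=\langle\bar g_I,v\rangle,\qquad D=\|v\|+\sqrt{\operatorname{tr}W_t}.$$

The outliers contribute at most $\lambda$ to the initial average weight. So the number of rounds in which (i) holds is at most

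$$\frac{\lambda T}{(1-\gamma/4)q}=\frac T{(1-\gamma/4)(1+\gamma)}\le\Big(1-\frac\gamma3\Big)T.$$

At least $\gamma T/6$ rounds are therefore typical and satisfy (ii). Call them *useful*. In a useful round $D^2\le96\gamma^{-1}\operatorname{tr}W_t$. Passing from the actual to the ideal response in (ii) gives

$$\frac1n\sum_iu_{t,i}\langle g_i-\bar g_I,v\rangle^2\le\frac{64D^2}{\gamma^2}\le C\gamma^{-3}\operatorname{tr}W_t.\tag{11}$$

Lemma 16 also gives

$$\frac1n\sum_iu_{t-1,i}\tau_i\le\big(\Lambda_{t-1}+\|\bar g_{u_{t-1}}-\bar g_I\|^2\big)\operatorname{tr}W_t\le13\gamma^{-2}\Lambda_{t-1}\operatorname{tr}W_t.\tag{12}$$

A weighted second moment is smallest about the weighted mean, so $N_t\le\frac1n\sum_iu_{t,i}\tau_i$. Split this sum according to the indicator in (8). Where the indicator is one, use $u_t\le u_{t-1}$, (8) and (12). Elsewhere, use $\tau_i\le\theta^{-1}\langle g_i-\bar g_I,v\rangle^2$ and (11). For an absolute constant $C_1\ge2$, we obtain

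$$\alpha_t\le C\gamma^{-3}\big(\sqrt\theta\,\Lambda_{t-1}+\theta^{-1}\big)\le C_1\gamma^{-3}\Lambda_{t-1}^{2/3}.$$

If $\Lambda_T\le(C_1\gamma^{-3})^6$, we are done. Otherwise,

$$\alpha_t\le\Lambda_{t-1}^{5/6}\qquad\text{in every useful round.}\tag{13}$$

**Step 5: Comparing the growth rates.** Since $A_j$ has rank at most $r$, (6) gives

$$\operatorname{tr}W_{j+1}\le\Lambda_j\big(N_j/\rho_j^2+\varepsilon\big).$$

By (10), $\varepsilon\rho_j^2/N_j\le2/h\le1/T$ and $N_j/\rho_j^2\le2h^2$. Hence

$$\operatorname{tr}W_{j+1}\le\Big(1+\frac1T\Big)\frac{\Lambda_j\alpha_j}{\rho_j^2}\operatorname{tr}W_j,\qquad\operatorname{tr}W_{j+1}\le3h^2\Lambda_j.$$

The second bound also holds for $j=0$. For $0\le s\le t\le T$ it follows that

$$\operatorname{tr}W_{t+1}\le3eh^2\Lambda_s\prod_{j=s+1}^t\frac{\Lambda_j\alpha_j}{\rho_j^2}.$$

In the other direction, (6) gives $W_{t+1}\succeq\frac\varepsilon rPA_sP^\top\prod_{j=s+1}^t\rho_j^{-2}$, where $P=A_t\cdots A_{s+1}$. Take traces and apply Lemma 17. The factors $\rho_j$ cancel, leaving

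$$\Lambda_t^{2(t-s)+1}\le e^{K}\Lambda_s\prod_{j=s+1}^t\Lambda_j\alpha_j,\qquad K=\log(3erh^4).\tag{14}$$

**Step 6: Summing over scales.** Let $\ell_t=\log\Lambda_t>0$, $\vartheta=\gamma/600$ and $L_k=(1+\vartheta)^k\ell_T$. Partition $\{0,\dots,T\}$ into the blocks $\{t:L_k\le\ell_t<L_{k+1}\}$, $k\ge0$. These are intervals because $\ell_t$ is nonincreasing. Let $B$ be the number of nonempty blocks.

Suppose block $k$ is $\{s,\dots,t\}$, and let $n_k$ be the number of useful rounds in $\{s+1,\dots,t\}$. Taking logarithms in (14) and using (13),

$$\big(2(t-s)+1\big)L_k\le K+\Big(2(t-s)+1-\frac{n_k}6\Big)(1+\vartheta)L_k.$$

Thus $n_k\le6K/L_k+6\vartheta\big(2(t-s)+1\big)$. Sum over the blocks. At most $B$ useful rounds are the first element of a block, and $\sum_k1/L_k\le2/(\vartheta\ell_T)$. We get

$$\frac{\gamma T}6\le B+\frac{\gamma T}{25}+\frac{12K}{\vartheta\ell_T}.$$

There are two cases.

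- If $B\le\gamma T/25$, then $\ell_T\le CK/(\gamma^2T)$. We have $K\le\log r+C\log(2T/\beta)$ and $T\ge C\gamma^{-2}\log(2/\beta)$. Hence $\Lambda_T\le C_\gamma r^{C/(\gamma^2T)}$.
- If $B>\gamma T/25$, then $\ell_0\ge(1+\vartheta)^{B-1}\ell_T\ge e^{\gamma^2T/C}\ell_T$. Hence $\Lambda_T\le\Gamma^{2\exp(-\gamma^2T/C)}$.

In both cases Lemma 16 gives (5). ∎

## Appendix D. Proof of Theorem 10

Let $\nu_j^2=\nu^2+\omega^2\|\nabla F(w_j)\|^2$ and $\hat g=\sum_i\tilde u_i\nabla f_i(w_j)$. Say that phase $j$ *succeeds* if (5) holds. For the stated $T$, the last two factors in (5) are bounded by an absolute constant. We first show that success implies

$$F(w_{j+1})\le F(w_j)-\frac\eta{2L}\big(\|\nabla F(w_j)\|^2-\chi\nu_j^2\big).\tag{15}$$

*Gradient steps.* Success gives $\|\hat g-\nabla F(w_j)\|^2\le\chi\nu_j^2$. By smoothness,

$$F(w_j-\hat g/L)\le F(w_j)-\frac1{2L}\|\nabla F(w_j)\|^2+\frac1{2L}\|\hat g-\nabla F(w_j)\|^2,$$

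which yields (15).

*Solver.* The vectors $H^{-1/2}\nabla f_i(w_j)$ have inlier covariance at most $(\nu_j^2/\mu)\mathbf I$. Since $H\preceq L\mathbf I$, success gives

$$\|\hat g-\nabla F(w_j)\|^2\le C_\gamma\lambda(L/\mu)\nu_j^2.$$

The objective with weights $p_{j+1}\in\mathcal P$ has gradient $\eta\hat g$ at $w_j$ and gradient zero at $w_{j+1}$. So $w_{j+1}-w_j=-\eta\bar H^{-1}\hat g$, where $\bar H$ is its average Hessian on the segment between them. We have $\mu\mathbf I\preceq\bar H\preceq L\mathbf I$. Write $\|y\|_*^2=y^\top\bar H^{-1}y$. Smoothness and $\eta\le\mu/L$ give

$$F(w_{j+1})-F(w_j)\le-\eta\,\nabla F(w_j)^\top\bar H^{-1}\hat g+\frac\eta2\|\hat g\|_*^2=-\frac\eta2\|\nabla F(w_j)\|_*^2+\frac\eta2\|\hat g-\nabla F(w_j)\|_*^2.$$

Now $\|y\|^2/L\le\|y\|_*^2\le\|y\|^2/\mu$ yields (15).

In both cases, (15), the condition $\chi\omega^2\le\frac12$ and the Polyak–Łojasiewicz inequality give

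$$F(w_{j+1})-F^*\le\Big(1-\frac{\eta\mu}{2L}\Big)\big(F(w_j)-F^*\big)+\frac{\eta\chi\nu^2}{2L}.$$

Iterating proves the stated bound when all phases succeed.

It remains to verify the hypotheses of Theorem 8. With gradient steps, success of the earlier phases implies $F(w_j)\le F(w_0)+\chi\nu^2/\mu$. Since $\|\nabla F\|^2\le2L(F-F^*)$, the step lengths are bounded. The iterates therefore lie in a closed ball $\mathcal W$ whose radius does not depend on $T$ or $\delta$.

With the solver, take $\mathcal W=\operatorname{Solve}(\mathcal P)$. Every $p_j$ lies in $(1-\eta)^Jp_0+(1-(1-\eta)^J)\mathcal P$, which is a compact subset of the relative interior of $\mathcal P$.

In either case the norm bound of Theorem 8 holds with the stated $\Gamma$, and Lemma 5 gives (4) uniformly for all small enough $\delta$. So each phase, conditional on the success of the earlier ones, fails with probability at most $\beta/J$. A union bound completes the proof. ∎

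## Appendix E. Proof of Theorem 13

**The instance.** Let $\Delta=12A$, and draw the following independently:

- an $n\times n$ matrix $Y$ with standard normal entries;
- a vector $\theta\sim N(0,\frac{\Delta^2}n\mathbf I)$;
- variables $z_1,\dots,z_n$, each equal to $1$ with probability $1-\lambda/2$ and to $1-2/\lambda$ otherwise.

Each $z_i$ has mean zero. Let the $x_i$ be the rows of $X=Y+z\theta^\top$, and let $I=\{i:z_i=1\}$. The assumption on $n$ ensures that, with probability at least $0.99$,

$$|I|\ge(1-\lambda)n,\qquad\|Y\|\le3\sqrt n,\qquad\Delta^2/2\le\|\theta\|^2\le2\Delta^2.\tag{16}$$

On this event, $\operatorname{Cov}_I(x_i)\preceq18\,\mathbf I$, $\|\bar x_I-\theta\|\le5$ and $\max_i\|x_i\|\le n$.

**The information available.** Fix the coins of the scheme. For either trainer, the model trained with weights $p$ can be computed from $X^\top p$ and earlier information. The loss vector at a point $w$ can be computed from $Xw$. So each round can be simulated by a batch of products $X^\top p$ followed by a batch of products $Xw$. Count the final training as one more batch, and treat $\hat w$ as a last query. This gives $2T+2$ batches.

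Let $U_k$ and $V_k$ be the spans of the vectors $p$ and $w$ queried in the first $k$ batches. They have dimension at most $D=Q+1$, and they are determined by the answers to the first $k-1$ batches. The first $k$ answers are equivalent to $\Pi_kX$, where $\Pi_k$ is the orthogonal projection onto $U_k\otimes\mathbb R^n+\mathbb R^n\otimes V_k$.

Let $\Pr_0$ be the law under which $(z,\theta)$ is drawn as above but $X=Y$. Put $S=z\theta^\top$. Under $\Pr_0$, the increment $(\Pi_k-\Pi_{k-1})X$ is conditionally standard normal on a subspace determined by the past. Given $(z,\theta)$, the likelihood ratio of the first $k$ answers is therefore

$$\mathcal L_k=\exp\Big(\langle\Pi_kS,X\rangle-\tfrac12\|\Pi_kS\|_F^2\Big).$$

The same expression with $2S$ in place of $S$ has $\Pr_0$-mean one, and it equals $\mathcal L_k^2e^{-\|\Pi_kS\|_F^2}$. Hence, for every $y\ge0$,

$$\mathbb E_0\big[\mathcal L_k^2\,\mathbb 1\{\|\Pi_kS\|_F^2\le y\}\big]\le e^y.\tag{17}$$

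**The overlap grows slowly.** Put $\varrho=6\Delta^2/\lambda^2$ and $y_k=(8\varrho)^kD$. Write $P_U$ for the orthogonal projection onto $U$. Let $\mathcal B_k$ be the event that

$$\lambda^2\|P_{U_k}z\|^2>y_k\qquad\text{or}\qquad\frac n{\Delta^2}\|P_{V_k}\theta\|^2>y_k.$$

The vector $\sqrt n\,\theta/\Delta$ is standard normal, and $\lambda z$ is $1$-sub-Gaussian by Hoeffding's lemma. Let $\xi$ be a $1$-sub-Gaussian vector and $P$ a fixed projection of rank at most $D$. Integrating over an independent standard normal $\zeta$ gives

$$\mathbb Ee^{\|P\xi\|^2/4}=\mathbb Ee^{\langle P\zeta,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|P\zeta\|^2/4}\le2^{D/2}.$$

Under $\Pr_0$ the subspaces are independent of $(z,\theta)$. Therefore $\Pr_0(\mathcal B_k)\le2e^{D/2-y_k/4}$.

Suppose (16) holds and $\mathcal B_{k-1}$ fails. Since $\|z\|^2\le4n/\lambda^2$,

$$\|\Pi_{k-1}S\|_F^2\le\|P_{U_{k-1}}z\|^2\|\theta\|^2+\|z\|^2\|P_{V_{k-1}}\theta\|^2\le\varrho\,y_{k-1}.$$

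For $k=1$ this holds because $\Pi_0=0$. The event $\mathcal B_k$ depends only on $(z,\theta)$ and the first $k-1$ answers. By Cauchy–Schwarz and (17),

$$\Pr\big(\mathcal B_k,\ \|\Pi_{k-1}S\|_F^2\le\varrho y_{k-1}\big)\le\big(2e^{D/2-y_k/4+\varrho y_{k-1}}\big)^{1/2}\le\sqrt2\,e^{-\varrho y_{k-1}/4}.$$

These bounds sum to less than $0.01$. So, with probability at least $0.98$, (16) holds and no $\mathcal B_k$ occurs.

**Conclusion.** The assumption on $n$ gives $y_{2T+2}\le n/4$. On the event just described, $\|P_{V_{2T+2}}\theta\|^2\le\Delta^2/4$. Since $\hat w\in V_{2T+2}$,

$$\|\hat w-\bar x_I\|\ge\big(\Delta^2/2-\Delta^2/4\big)^{1/2}-5=6A-5\ge A.$$

This holds for every value of the coins. Averaging yields a fixed instance satisfying (16) on which the scheme fails with probability at least $0.9$. ∎

## Appendix F. Proof of Proposition 15

Run the scheme on the losses $f_i(w)=w^2/2$. Every trained model is $0$, and every loss vector is zero. Let $P$ be the $Q\times n$ matrix whose rows are the weight vectors used.

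Let $O$ index a basis of the column space of $P$, chosen among the columns to have maximal volume. Then $|O|\le Q$. By Cramer's rule, every other column is a combination of these columns with coefficients in $[-1,1]$. Set $x_i=A$ for $i\notin O$. We can then choose $x_i\in[-nA,nA]$ for $i\in O$ so that $Px=0$.

Now run the scheme on the losses $f_i(w)=w^2/2-x_iw$. By induction it uses the same weights, obtains the model $0$ each time, and sees the same losses. It outputs $0$, while the outlier-free optimum for $I=O^c$ is $A$. ∎
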